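# On the Worst-Case Instability of Riccati Feedback Designed on the Comparison System of a Periodic Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines a design of Sætre and Shiriaev, in which a periodic Riccati equation is solved for a linear comparison system and the resulting gain is applied to orthogonal, excessive transverse coordinates. In the plane, the design stabilizes the orbit whenever the comparison system is stabilizable. In dimension $n\ge3$, however, every smooth periodic motion and every positive definite weight admit a single-input system whose orbit is exponentially stable without control and unstable with it. For the identity weight we determine the size of this failure. At most $n-2$ transverse exponents are nonnegative, and their sum is less than $\omega/4$, where $\omega$ is the largest rate at which the unit tangent turns. On motions with constant turning rate and sufficiently long period, every list of positive exponents obeying these two restrictions can be approached, so the constant $1/4$ is optimal. Consequently, shifting the comparison system by $\omega/4$ in the transverse directions guarantees orbital stability whenever the shifted system is stabilizable, and no smaller shift works for all systems. The customary shift by a positive multiple of the identity admits arbitrarily large exponents when $n\ge3$.

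## 1. INTRODUCTION

Let $x_*$ be a nonconstant periodic solution, of least period $T$, of the smooth system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with $u\equiv0$. Feedback stabilizing its orbit is usually computed from a linear periodic model by means of the following classical result (see [2]).

**Theorem 1 (periodic Riccati equation).** *Let $\mathsf A$, $\mathsf B$ and $Q=Q^{\mathsf T}\succ0$ be continuous and $T$-periodic. The equation*

$$\dot R+\mathsf A^{\mathsf T}R+R\mathsf A+Q-R\mathsf B\mathsf B^{\mathsf T}R=0 \tag{2}$$

*has a positive definite $T$-periodic solution if and only if $(\mathsf A,\mathsf B)$ is stabilizable. This solution is unique. It is also the only symmetric $T$-periodic solution that is stabilizing, meaning that $\mathsf A-\mathsf B\mathsf B^{\mathsf T}R$ is exponentially stable.*

Sætre and Shiriaev [1] proposed a model that needs neither a minimal set of transverse coordinates nor a moving frame. Put

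$$A=Df(x_*),\quad B=g(x_*),\quad \tau=\dot x_*/\|\dot x_*\|,\quad \Omega=I-\tau\tau^{\mathsf T},\quad B_\perp=\Omega B .$$

Their *comparison system* is

$$\dot w=\Omega Aw+B_\perp v. \tag{3}$$

In [1, Sec. 5] they solve (2) for $(\mathsf A,\mathsf B)=(\Omega A,B_\perp)$ and $Q=I$, and use the feedback

$$u=-B_\perp^{\mathsf T}(s)R(s)z_\perp,\qquad z_\perp=x-x_*(s), \tag{4}$$

where $x_*(s)$ is the point of the orbit nearest to $x$. We call this the *Riccati design* with weight $Q$.

In their example the design is found numerically to stabilize the orbit. Their general guarantee [1, Proposition 3] concerns arbitrary gains, but requires the controlled comparison system to decay at a rate exceeding $C\max\|A\|$, where $C$ is an overshoot constant. They remark that other conditions are possible, and one may hope that the Riccati gain needs no condition at all.

The main contribution of this paper is to determine how far that hope is justified. It is justified for $n=2$ (Corollary 1 in Sec. 3). For $n\ge3$ it fails for every motion and every weight (Theorem 3 in Sec. 4.2). Yet the failure is limited by the motion alone. For $Q=I$, the positive exponents sum to less than one quarter of the *turning rate*

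$$\omega:=\max_t\|\dot\tau(t)\|,$$

whatever $f$ and $g$ are (Theorem 2 in Sec. 3), and the factor $1/4$ cannot be lowered (Theorem 4 in Sec. 4.3).

The second contribution is the smallest transverse shift of (3) that makes the design reliable (Theorem 5 in Sec. 5). An explicit counterexample on the unit circle follows in Sec. 6.

## 2. Preliminaries and key idea

Since we will fix the motion and vary the system, the following terms are convenient.

**Definition 1.** A *motion* is a smooth $T$-periodic curve $x_*$ in $\mathbb R^n$ that is injective on $[0,T)$ and has nowhere vanishing velocity. A *weight* is a smooth $T$-periodic matrix function $Q=Q^{\mathsf T}\succ0$. A *stable single-input realization* of a motion is a smooth system (1), with $m=1$, for which $x_*$ is an exponentially orbitally stable solution when $u\equiv0$. ∎

The normal bundle of a motion is an orientable bundle over a circle, hence trivial. We therefore fix a smooth periodic orthogonal matrix $U=[\tau,\Phi]$, and write

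$$w=\sigma\tau+\Phi\xi,\qquad U^{\mathsf T}QU=\begin{bmatrix}q&h^{\mathsf T}\\h&Q_\perp\end{bmatrix},\qquad U^{\mathsf T}RU=\begin{bmatrix}r&\ell^{\mathsf T}\\ \ell&P\end{bmatrix}.$$

We denote the corresponding quadratic forms by $\mathcal Q(\sigma,\xi)$ and $\mathcal R(\sigma,\xi)$. Parts (i) and (ii) of the next statement are an orthonormal version of the reduction in [1, Appendix A.6].

**Lemma 1.** *Let $c=\Phi^{\mathsf T}\dot\tau$, $F=\Phi^{\mathsf T}A\Phi+\dot\Phi^{\mathsf T}\Phi$ and $G=\Phi^{\mathsf T}B$.*

*(i) The comparison system reads*

$$\dot\sigma=c^{\mathsf T}\xi,\qquad \dot\xi=F\xi+Gv, \tag{5}$$

*with $\|c\|=\|\dot\tau\|\not\equiv0$. The second equation is the transverse linearization of (1).*

*(ii) Under the feedback (4), the transverse linearization is*

$$\dot\xi=(F-GG^{\mathsf T}P)\xi. \tag{6}$$

*(iii) For a given motion, every smooth periodic pair $(F,G)$ arises from some system (1).*

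The proof is in Appendix A.1.

The *transverse exponents* $\lambda_1\ge\dots\ge\lambda_{n-1}$ are the numbers $T^{-1}\ln|\mu_i|$, where the $\mu_i$ are the Floquet multipliers of (6). These multipliers are the eigenvalues of the linearized Poincaré map. Hence the controlled orbit is exponentially stable if $\lambda_1<0$ and unstable if $\lambda_1>0$.

Put $k=G^{\mathsf T}\ell$. By completion of squares, the Riccati equation of (3) is equivalent to the identity

$$\frac{d}{dt}\mathcal R=-\mathcal Q-\|v\|^2+\|v+k\sigma+G^{\mathsf T}P\xi\|^2 \tag{7}$$

along all solutions of (5). For the solution $\sigma=1$, $\xi=0$, $v=0$, this gives

$$\dot r=\|k\|^2-q. \tag{8}$$

The key idea is to read (5) as the transverse linearization followed by an integrator. The optimal feedback is $v=-k\sigma-G^{\mathsf T}P\xi$, and (4) is this feedback with its integral term deleted. By (8), the mean square of the deleted gain is fixed by the weight, which limits the harm done by deleting it. But (8) does not fix how this gain is distributed over the period, and an uneven distribution can destabilize the orbit.

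**Notation:** The norm is Euclidean, "periodic" means $T$-periodic, and $\langle\cdot\rangle$ is the mean over a period.

## 3. A bound on the unstable exponents

The following bound holds for any number of inputs, and depends only on the motion and the weight.

**Theorem 2.** *Suppose that (3) is stabilizable and that the weight satisfies $Q\succeq q_0I$ with $q_0>0$. Then the Riccati design has at most $n-2$ nonnegative transverse exponents, and*

$$\sum_{i=1}^{n-1}\max(\lambda_i,0)<\frac{\omega}{4}\cdot\frac{\langle\tau^{\mathsf T}Q\tau\rangle}{q_0}. \tag{9}$$

*For $Q=I$, the right-hand side is $\omega/4$.*

The same argument identifies two situations in which the design succeeds.

**Corollary 1.** *Suppose that (3) is stabilizable. The Riccati design makes the orbit exponentially stable if $n=2$. It does so for any $n$ if $h\equiv0$ and $r$ is constant, and in particular if $Q=I$ and $c,F,G$ are constant.*

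Both statements are proved in Appendix A.2. The count $n-2$ comes from the trace identity of [1, Lemma 3]. Estimating sums of exponents through volumes in a varying metric is a standard device (see [8]). What is specific to (9) is the choice of metric, a Schur complement of $R+(q_0/\omega)\tau\tau^{\mathsf T}$.

## 4. Limitations of the Riccati design

### 4.1. A family of systems with prescribed closed-loop behaviour

In the spirit of inverse optimal control [9], we choose the solution of the Riccati equation first and the system afterwards. We include a shift $\gamma\ge0$, which will be zero until Sec. 5.

Fix a motion and a weight, and consider the scalar equation

$$\dot\rho+2\gamma\rho+q=(\rho c+h)^{\mathsf T}Q_\perp^{-1}(\rho c+h). \tag{10}$$

This is (2) with $\mathsf A=\gamma-c^{\mathsf T}Q_\perp^{-1}h$, with $\mathsf B=c^{\mathsf T}Q_\perp^{-1/2}\not\equiv0$, and with the positive weight $q-h^{\mathsf T}Q_\perp^{-1}h$. By Theorem 1 it has a positive, periodic, stabilizing solution $\rho$. Define

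$$d=Q_\perp^{-1}(\rho c+h),\qquad a=c^{\mathsf T}d,\qquad b=d^{\mathsf T}Q_\perp d .$$

The stabilizing property says that $\langle a\rangle>\gamma$. Moreover, $b\ge0$, and $b>0$ wherever $a\neq0$.

**Lemma 2.** *Let $1\le N\le n-2$. Let the scalar functions $k$ and $\beta>0$ and the $\mathbb R^N$-valued functions $j,\psi$ be smooth and periodic. Suppose that $\dot\beta+2\gamma\beta=k^2-b$ and that*

$$\dot\zeta=\tfrac12(jj^{\mathsf T}-b\psi\psi^{\mathsf T})\zeta \tag{11}$$

*is exponentially stable. Then for every $\varepsilon>0$ the motion has a stable single-input realization with the following properties.*

*(i) The pair $(\Omega A+\gamma I,B_\perp)$ is stabilizable.*

*(ii) If (4) is formed from the Riccati solution for this pair, then the transverse exponents are, to within $\varepsilon$, the $N+1$ exponents of*

$$\begin{aligned}\dot y&=-(a+k^2/\beta)\,y+(a+b/\beta)\,\psi^{\mathsf T}\zeta,\\ \dot\zeta&=kj\,y-\big[\gamma I+\tfrac12(jj^{\mathsf T}+b\psi\psi^{\mathsf T})\big]\zeta,\end{aligned} \tag{12}$$

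*together with $n-2-N$ copies of $-1-\gamma$.*

The proof is in Appendix A.3.

If $\gamma=0$ and $\langle k^2\rangle=\langle b\rangle$, we may take $\beta=\beta_0+\int_0^t(k^2-b)$ with $\beta_0$ arbitrarily large. Since Floquet multipliers depend continuously on the coefficients, we obtain the following.

**Corollary 2.** *For $\gamma=0$, Lemma 2 remains true when the hypothesis on $\beta$ is replaced by $\langle k^2\rangle=\langle b\rangle$ and (12) is replaced by*

$$\dot y=-a(y-\psi^{\mathsf T}\zeta),\qquad \dot\zeta=kj\,y-\tfrac12(jj^{\mathsf T}+b\psi\psi^{\mathsf T})\zeta. \tag{13}$$

### 4.2. Failure for every motion and every weight

The first consequence is that no weight chosen from the motion alone is safe.

**Theorem 3.** *Let $n\ge3$. For every motion and every weight, there is a stable single-input realization whose comparison system is stabilizable and for which the Riccati design gives $\lambda_1>0$.*

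The proof is in Appendix A.4.

The closest earlier results are sufficient conditions for stability. Hauser and Hindman [3] turn a tracking controller into an orbitally stabilizing one by projecting onto the orbit in the metric of its Lyapunov function. Sætre and Shiriaev extend this approach in [5], where Example 12 illustrates that the gains needed for contraction depend on the projection. Theorem 1 of [4] guarantees stability from a different, projected Riccati equation. Surov [6] designs a linear-quadratic regulator for a transverse linearization augmented by a phase variable, and notes that saturating the phase term might compromise stability. We know of no earlier counterexample to the design (2)–(4), and of no system-independent bound such as (9).

**Remark 1.** Theorem 3 also holds for the ordinary tracking regulator scheduled by the nearest point, that is, for $u=-B^{\mathsf T}Rz_\perp$ with $R$ computed from $(A,B)$. Indeed, take $\dot s=1+c^{\mathsf T}(s)\xi$ in place of $\dot s=1$ in Appendix A.1. In the coordinates $\delta x=\sigma\dot x_*+\Phi\xi$, the first approximation of (1) is then exactly (5). The rest of the construction uses only that $c\not\equiv0$ and that $\mathcal Q$ is positive definite. ∎

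### 4.3. Optimality of the bound

On long motions of constant turning rate, Theorem 2 describes the possible unstable exponents completely, up to approximation.

**Theorem 4.** *Let $n\ge3$ and $Q=I$, and let the motion satisfy $\|\dot\tau\|\equiv\omega$. Let $1\le N\le n-2$, and let $\Lambda_1\ge\dots\ge\Lambda_N>0$ satisfy*

$$\Lambda_1+\dots+\Lambda_N<\frac\omega4-\frac{3N}{4T}. \tag{14}$$

*Then for every $\varepsilon>0$ there is a stable single-input realization, with a stabilizable comparison system, for which the Riccati design gives $|\lambda_i-\Lambda_i|<\varepsilon$ for $i=1,\dots,N$.*

The proof is in Appendix A.5.

Such motions exist for every $\omega>0$ with arbitrarily large $T$. For a positive integer $M$, the embedded curve $(\cos\vartheta,\sin\vartheta,\sin M\vartheta,0,\dots,0)$ has nowhere vanishing curvature. Traverse it with speed equal to $\omega$ divided by the curvature. Then $\|\dot\tau\|\equiv\omega$, and $\omega T$ is at least the total variation of the third component of $\tau$, which exceeds $2M$. Hence neither the constant $1/4$ nor the count $n-2$ in Theorem 2 can be improved.

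## 5. Shifting the comparison system

A natural response to Theorem 3 is to demand faster decay from the comparison system. The standard method, due to Anderson and Moore [7], replaces $\Omega A$ by $\Omega A+\gamma I$ in the Riccati equation. Theorem 2 suggests $\Omega A+\gamma\Omega$ instead. The two matrices differ only by $\gamma\tau\tau^{\mathsf T}$, but their effects on the worst case are opposite. In both cases, (4) is applied to the original system (1).

**Theorem 5.**

*(a) Let $Q=I$. If $(\Omega A+\gamma\Omega,B_\perp)$ is stabilizable, then the design based on this pair gives $\lambda_1<\omega/4-\gamma$. In particular, it makes the orbit exponentially stable when $\gamma\ge\omega/4$. If the transverse linearization is controllable, the pair is stabilizable for all $\gamma$ outside a locally finite set.*

*(b) Let $Q=I$, $n\ge3$ and $0\le\gamma<\omega/4$. Some motion with turning rate $\omega$ has a stable single-input realization for which the pair in (a) is stabilizable and the design gives $\lambda_1>0$.*

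*(c) Let $n\ge3$, $\gamma>0$ and $\Lambda>0$. For every motion and every weight, there is a stable single-input realization for which $(\Omega A+\gamma I,B_\perp)$ is stabilizable and the design based on this pair gives $\lambda_1>\Lambda$.*

The proof is in Appendix A.6.

In (c), the controlled comparison system decays faster than $e^{-\gamma t}$, while the orbit repels at an arbitrarily high rate. This does not contradict [1, Proposition 3], whose threshold depends on the system and on the gain.

**Remark 2.** If the form of (4) may be changed, the idea of Hauser and Hindman [3] gives another remedy: keep the unshifted equation, and replace $R$ in (4) by $R-R\tau\tau^{\mathsf T}R/(\tau^{\mathsf T}R\tau)$. Then $u=-G^{\mathsf T}S_0\xi$ with $S_0=P-\ell\ell^{\mathsf T}/r$, and the last term of (7) vanishes at $\sigma=-\ell^{\mathsf T}\xi/r$. The argument of Step 2 in Appendix A.2 then shows that $\xi^{\mathsf T}S_0\xi$ is a strict Lyapunov function. ∎

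## 6. Illustrative Example

Take $Q=I$ and the motion $x_*(s)=[\sin s,\cos s,0]^{\mathsf T}$ of [1, Sec. 5]. We use the coordinates

$$s=\operatorname{atan2}(x_1,x_2),\qquad \xi_1=1-\sqrt{x_1^2+x_2^2},\qquad \xi_2=x_3 .$$

Here $c=d=[1,0]^{\mathsf T}$ and $\omega=\rho=a=b=1$.

For the system treated in [1], equations (5) read $\dot\sigma=\xi_1$, $\dot\xi_1=-\xi_2-v$, $\dot\xi_2=v$. The coefficients are constant, so Corollary 1 explains why the design succeeded there. In fact $\mathcal R=\sqrt3\sigma^2+2\sigma\xi_1+\sqrt3\xi_1^2+\xi_2^2$, and the transverse exponents are $-1$ and $-\sqrt3$, in agreement with the numerical values in [1].

We now give a system on the same circle for which the design fails. Define

$$k=\sqrt{\tfrac23}\,(1+\cos s),\qquad \beta=150+\tfrac43\sin s+\tfrac16\sin2s,\qquad y_0=\tfrac18(1+\cos s),$$

$$j=\tfrac45ky_0,\qquad \psi=\frac{\beta}{\beta+1}\Big(y_0'+\tfrac{11}{10}y_0\Big),$$

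so that $\beta'=k^2-1$. In the coordinates $s$, $\zeta=40\xi_2$ and $y=\xi_1+\psi\zeta$, consider near the circle the system

$$\begin{aligned}\dot s&=1,\\ \dot y&=-y+\psi\zeta+\beta^{-1}\big[(\psi-kj)\zeta+ku\big],\\ \dot\zeta&=\tfrac12\big(j^2-\psi^2-\tfrac1{1600}\big)\zeta-ju .\end{aligned} \tag{15}$$

Its Riccati solution is exactly $\mathcal R=\sigma^2+\beta(\sigma+y)^2+\zeta^2$. This follows from the calculation (A.4), since the term $1/1600$ cancels the additional cost $\xi_2^2$. The feedback (4) is therefore $u=-ky+j\zeta$.

We will use the mean values

$$64\langle k^2y_0^2\rangle=\tfrac{35}{12},\qquad 64\langle j^2\rangle=\tfrac{28}{15},\qquad 2.26<64\langle\psi^2\rangle<2.315 .$$

The last estimate follows from $64\langle(y_0'+\frac{11}{10}y_0)^2\rangle=2.315$ and $\beta\ge148.5$. For $u\equiv0$, the transverse exponents of (15) are $-1$ and $\frac12\langle j^2-\psi^2-\frac1{1600}\rangle<0$. Thus the uncontrolled orbit is exponentially stable.

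For the controlled system, put $\tilde y=y-y_0\zeta$ and $\nu=\frac{12}{25}k^2y_0^2-\frac12\psi^2-\frac1{3200}$. Then

$$\dot{\tilde y}=-\Big(1+\frac{k^2}\beta+kjy_0\Big)\tilde y+\Big(\frac1{10}-\frac{k^2}\beta-\nu\Big)y_0\zeta,\qquad \dot\zeta=kj\tilde y+\nu\zeta .$$

Since $\nu\le0.08$ and $k^2/\beta<0.02$, both off-diagonal coefficients are nonnegative. The nonnegative quadrant is therefore invariant, and $\dot\zeta\ge\nu\zeta$ in it. Hence

$$\lambda_1\ge\langle\nu\rangle>\frac{1.4-1.1575-0.02}{64}>0.003,$$

and the feedback has destabilized the orbit.

These constants were chosen for ease of verification. On the same circle, Theorem 4 gives multipliers arbitrarily close to $e^{(2\pi-3)/4}\approx2.27$, while Theorem 2 shows that no system reaches $e^{\pi/2}\approx4.81$.

## 7. Concluding remarks

Applying the Riccati gain of a stabilizable comparison system to orthogonal transverse coordinates is safe in the plane, but not in any higher dimension. For the identity weight, its worst-case instability is one quarter of the turning rate. The same number is the least transverse shift that removes the instability for all systems.

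Two questions remain. For a fixed motion of constant turning rate, the worst exponent has been located only within $[\omega/4-3/(4T),\,\omega/4]$. Also, our examples place no bound on $\|A\|$ or $\|B\|$ and are not required to be mechanical systems, so smaller bounds may hold in those classes.

## Appendix A

### A.1. Proof of Lemma 1

From $\ddot x_*=A\dot x_*$ we get $\dot\tau=\Omega A\tau$. Since $\Phi^{\mathsf T}\Omega=\Phi^{\mathsf T}$, both (3) and the first approximation $\dot w=Aw+Bv$ satisfy

$$\tfrac{d}{dt}(\Phi^{\mathsf T}w)=(\dot\Phi^{\mathsf T}+\Phi^{\mathsf T}A)w+Gv .$$

Because $(\dot\Phi^{\mathsf T}+\Phi^{\mathsf T}A)\tau=\frac d{dt}(\Phi^{\mathsf T}\tau)=0$, the right-hand side equals $F\xi+Gv$. For (3) we also have $\tau^{\mathsf T}\dot w=0$, so $\dot\sigma=\dot\tau^{\mathsf T}w=c^{\mathsf T}\xi$. As $\dot\tau\perp\tau$, we have $\|c\|=\|\dot\tau\|$, which cannot vanish identically on a closed curve. This proves (i).

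On the orbit, $Dz_\perp=\Omega=\Phi\Phi^{\mathsf T}$. Hence (4) linearizes to $u=-G^{\mathsf T}P\xi$, which proves (ii).

For (iii), use the coordinates $x=x_*(s)+\Phi(s)\xi$ in a tubular neighbourhood, and set $\dot s=1$ and $\dot\xi=F(s)\xi+G(s)u$. Extend these vector fields to $\mathbb R^n$ by a cut-off function. On the orbit, the differential of $\xi$ is $\Phi^{\mathsf T}$, so the resulting system has the pair $(F,G)$. ∎

### A.2. Proof of Theorem 2 and Corollary 1

Put $H=F-GG^{\mathsf T}P$. Under the optimal feedback, (5) is exponentially stable and its matrix has trace $\operatorname{tr}H$. Liouville's formula gives $\sum_i\lambda_i=\langle\operatorname{tr}H\rangle<0$. Thus at most $n-2$ exponents are nonnegative, which also settles the case $n=2$ of Corollary 1.

Let $\kappa=q_0/\omega$. Since $\|c\|\le\omega$,

$$2\kappa|\sigma c^{\mathsf T}\xi|\le q_0(\sigma^2+\|\xi\|^2)\le\mathcal Q(\sigma,\xi). \tag{A.1}$$

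We use this inequality once with each sign.

*Step 1: a lower bound on $\mathcal R$.* Under the optimal feedback, (7) and (A.1) show that $\mathcal R-\kappa\sigma^2$ is nonincreasing. It tends to zero, so $\mathcal R(\sigma,\xi)\ge\kappa\sigma^2$ for all times and states. Taking $\sigma=1$ and minimizing over $\xi$ gives

$$\alpha:=\ell^{\mathsf T}P^{-1}\ell\le r-\kappa .$$

Define $S=P-\ell\ell^{\mathsf T}/(r+\kappa)\succ0$ and $e=\ell/(r+\kappa)$. The Sherman–Morrison formula yields

$$e^{\mathsf T}S^{-1}e=\frac{\alpha}{(r+\kappa)(r+\kappa-\alpha)}<\frac1{2\kappa}.$$

*Step 2: growth in the metric $S$.* We have

$$\xi^{\mathsf T}S\xi=\min_\sigma\big[\mathcal R(\sigma,\xi)+\kappa\sigma^2\big],$$

and the minimum is attained at $\sigma=-e^{\mathsf T}\xi$. Let $\xi$ solve (6), put $u=-G^{\mathsf T}P\xi$, and fix $t_0$. Let $\sigma$ solve $\dot\sigma=c^{\mathsf T}\xi$ and take the minimizing value at $t_0$.

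The function $\mathcal R+\kappa\sigma^2-\xi^{\mathsf T}S\xi$ is nonnegative and vanishes at $t_0$, so its derivative vanishes there. Since $t_0$ is arbitrary, (7) gives

$$\frac d{dt}\,\xi^{\mathsf T}S\xi=\Big[\|k\|^2\sigma^2-\|u\|^2-\mathcal Q(\sigma,\xi)+2\kappa\sigma c^{\mathsf T}\xi\Big]_{\sigma=-e^{\mathsf T}\xi}. \tag{A.2}$$

By (A.1), it follows that $\dot S+H^{\mathsf T}S+SH\preceq\|k\|^2ee^{\mathsf T}$.

*Step 3: growth of volumes.* If no exponent is positive, (9) is trivial. Otherwise, let $\dot Y=HY$, where the columns of $Y(0)$ are a basis of the real invariant subspace of the monodromy matrix belonging to the multipliers outside the unit circle. Then

$$\frac d{dt}\ln\det(Y^{\mathsf T}SY)\le\|k\|^2\,e^{\mathsf T}Y(Y^{\mathsf T}SY)^{-1}Y^{\mathsf T}e\le\|k\|^2\,e^{\mathsf T}S^{-1}e .$$

The second inequality holds because $S^{1/2}Y(Y^{\mathsf T}SY)^{-1}Y^{\mathsf T}S^{1/2}$ is an orthogonal projection.

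The mean of the left-hand side over $[0,T]$ is $2\sum_i\max(\lambda_i,0)$. By (8), $\langle\|k\|^2\rangle=\langle q\rangle>0$. By Step 1, the mean of the right-hand side is therefore less than $\langle q\rangle/(2\kappa)$. This proves (9).

Finally, the derivation of (A.2) is also valid for $\kappa=0$. If $h\equiv0$ and $r$ is constant, then $\|k\|^2=q$ by (8), and the right-hand side of (A.2) becomes $-\|u\|^2-\xi^{\mathsf T}Q_\perp\xi$. Thus (6) is exponentially stable. If $Q=I$ and $c,F,G$ are constant, then $U^{\mathsf T}RU$ is constant by the uniqueness in Theorem 1. ∎

### A.3. Proof of Lemma 2

*Step 1: an explicitly solvable model.* With $\eta=y-\psi^{\mathsf T}\zeta$, consider

$$\begin{aligned}\dot\sigma&=a\eta,\\ \dot y&=-a\eta+\beta^{-1}\big[(b\psi-kj)^{\mathsf T}\zeta+kv\big],\\ \dot\zeta&=\big[\tfrac12(jj^{\mathsf T}-b\psi\psi^{\mathsf T})-\gamma I\big]\zeta-jv,\end{aligned} \tag{A.3}$$

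with the semidefinite weight $\mathcal Q(\sigma,\eta d)$. For $v=0$, the $(y,\zeta)$-system is block triangular. All its exponents are less than $-\gamma$, because $\langle a\rangle>\gamma$ and (11) is exponentially stable.

Equation (10) gives

$$\mathcal Q(\sigma,\eta d)+\big(\tfrac d{dt}+2\gamma\big)(\rho\sigma^2)=b(\sigma+\eta)^2 .$$

Put $z=\sigma+y$ and $\mathcal R_0=\rho\sigma^2+\beta z^2+\|\zeta\|^2$. Then

$$\begin{aligned}\mathcal Q(\sigma,\eta d)+\big(\tfrac d{dt}+2\gamma\big)\mathcal R_0
&=b(z-\psi^{\mathsf T}\zeta)^2+(k^2-b)z^2+2z\big[(b\psi-kj)^{\mathsf T}\zeta+kv\big]\\
&\quad+(j^{\mathsf T}\zeta)^2-b(\psi^{\mathsf T}\zeta)^2-2v\,j^{\mathsf T}\zeta\\
&=(v+kz-j^{\mathsf T}\zeta)^2-v^2 .\end{aligned} \tag{A.4}$$

Thus $\mathcal R_0$ solves the Riccati equation of (A.3) shifted by $\gamma I$, and the associated feedback is $v=-k(\sigma+y)+j^{\mathsf T}\zeta$. Deleting $\sigma$ from this feedback and substituting the result into (A.3) gives (12).

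This solution is stabilizing. Along the shifted system under the full feedback, the positive definite form $\mathcal R_0$ has derivative $-\mathcal Q(\sigma,\eta d)-v^2\le0$. So no multiplier lies outside the unit circle.

Suppose that a nonzero complex Floquet solution has a multiplier of modulus one. The Hermitian extension of $\mathcal R_0$ then takes the same value on it at times $0$ and $T$, which forces $\sigma\equiv0$ and $v\equiv0$. Hence $(y,\zeta)$ solves the shifted uncontrolled system, which is exponentially stable. This is a contradiction.

*Step 2: perturbation of the model.* Append $n-2-N$ states satisfying $\dot\zeta_0=-(1+\gamma)\zeta_0$, which enter neither the weight nor $\mathcal R_0$. Write the equations for $\chi=(y,\zeta,\zeta_0)\in\mathbb R^{n-1}$ as $\dot\chi=F_0\chi+G_0v$. For a continuous periodic square matrix $X$, consider the problem

$$\dot\sigma=c^{\mathsf T}X\chi,\qquad \dot\chi=F_0\chi+G_0v,\qquad\text{with weight }\mathcal Q(\sigma,X\chi). \tag{A.5}$$

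For $X_0=d\,[1,-\psi^{\mathsf T},0]$, Step 1 shows that $\mathcal R_0$ is a stabilizing solution of its shifted Riccati equation.

Regard the left-hand side of that equation as a map from periodic symmetric $C^1$ matrices to periodic symmetric $C^0$ matrices. It depends smoothly on $X\in C^0$. Its derivative at $\mathcal R_0$ is

$$\Delta\mapsto\dot\Delta+A_c^{\mathsf T}\Delta+\Delta A_c,$$

where $A_c$ is the shifted closed-loop matrix. This is an isomorphism because $A_c$ is exponentially stable.

By the implicit function theorem, every $X$ uniformly close to $X_0$ has a periodic solution close to $\mathcal R_0$, and this solution is still stabilizing. Delete $\sigma$ from its feedback. As $X\to X_0$, the coefficients of the resulting $\chi$-system converge uniformly, so its exponents converge to those listed in (ii).

*Step 3: an invertible $X$.* Since $n-1\ge2$, the image of the smooth curve $d$ has measure zero. Subtracting an arbitrarily small constant vector therefore gives a nowhere vanishing $\tilde d$. Complete it to a smooth periodic basis $[\tilde d,Z]$, as was done for $\tau$, and put

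$$X=\tilde d\,[1,-\psi^{\mathsf T},0]+\delta\,[0,Z],\qquad\delta>0 .$$

Then $\det X=\delta^{n-2}\det[\tilde d,Z]\ne0$, and $X$ can be made arbitrarily close to $X_0$.

The substitution $\xi=X\chi$ turns (A.5) into (5) with the weight $\mathcal Q$, where $F=(\dot X+XF_0)X^{-1}$ and $G=XG_0$. It preserves exponents and stabilizing Riccati solutions. It does not involve $\sigma$, so it also commutes with deleting $\sigma$ from the feedback. Finally, $F_0$ is exponentially stable, so Lemma 1(iii) provides the required stable realization. ∎

### A.4. Proof of Theorem 3

We apply Corollary 2 with $N=1$. Since $a\not\equiv0$, there is a smooth periodic $\phi$ such that $a\phi$ has mean zero and is not identically zero. Let $y_1$ be a primitive of $a\phi$. It is periodic and nonconstant. Choose a smooth periodic $k$ such that

$$\langle k^2\rangle=\langle b\rangle,\qquad \langle k^2y_1\rangle\ne\langle b(y_1+\phi)\rangle .$$

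This is possible because $\langle b\rangle>0$, and because concentrating $k$ near a maximum of $y_1$ or near a minimum gives different values of $\langle k^2y_1\rangle$.

Put $y_0=1+\epsilon y_1$ and $\psi_0=y_0+\epsilon\phi$, so that $\dot y_0=-a(y_0-\psi_0)$. The numbers $E=\langle k^2y_0^2\rangle$ and $J=\langle b\psi_0^2\rangle$ both equal $\langle b\rangle$ at $\epsilon=0$, and have different derivatives there. We can therefore fix a small $\epsilon$, of the appropriate sign, such that $0<J<E$.

Let $\theta=J/E$ and, for $\delta>0$, define

$$\psi=\delta\psi_0,\qquad j=\delta\theta ky_0 .$$

Then $\langle j^2-b\psi^2\rangle=\delta^2(\theta-1)J<0$, so (11) is exponentially stable. With $y=\delta\hat y$, system (13) becomes

$$\dot{\hat y}=-a(\hat y-\psi_0\zeta),\qquad \dot\zeta=\delta^2\big[\theta k^2y_0\hat y-\tfrac12(\theta^2k^2y_0^2+b\psi_0^2)\zeta\big].$$

At $\delta=0$, its multipliers are $e^{-T\langle a\rangle}<1$ and $1$, the latter with the solution $(y_0,1)$. Since the multiplier $1$ is simple, for small $\delta$ there is a real Floquet solution that tends to $(y_0,1)$ uniformly on $[0,T]$ as $\delta\to0$. Its exponent is

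$$\frac1T\int_0^T\frac{\dot\zeta}{\zeta}\,dt=\delta^2\big[\theta E-\tfrac12\theta^2E-\tfrac12J+o(1)\big]=\delta^2\big[\tfrac12(1-\theta)J+o(1)\big].$$

This is positive for small $\delta$, and Corollary 2 completes the proof. ∎

### A.5. Proof of Theorem 4

Here $\rho=1/\omega$, $a=\omega$ and $b=1$. Take $\omega t$ as the time variable, and divide $y$, $j$ and $\psi$ by $\sqrt\omega$. Then (11) and (13) hold with $a=b=1$ and with period $L=\omega T$. The constraint on $k$ becomes $\int_0^Lk^2=L$. With $H_i=T\Lambda_i$, condition (14) reads

$$\sum_{i=1}^N(4H_i+3)<L. \tag{A.6}$$

We construct data for which (13) has the multipliers $e^{H_i}$.

*Step 1: one pulse.* Fix $H>0$, $\mu=e^H$ and $0<\delta\le\frac12$. Define scalar functions $y$, $D$ and $k\ge0$ on four consecutive intervals, with $t$ measured from the start of each.

| Duration | $y$ | $D$ | $(1-\delta^2)k^2$ |
|---|---|---|---|
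| $1$ | $t$ | $\delta+\frac13\big(8-(1+t)^3\big)$ | $0$ |
| $H$ | $e^t$ | $\delta e^{2t}$ | $4+2\delta$ |
| $1/3$ | $\mu$ | $\mu^2(\delta+8t)$ | $9$ |
| $1$ | $\mu(1-t)$ | $\mu^2\big(\delta+\frac13(8-t^3)\big)$ | $0$ |

The functions $y$ and $D>0$ are continuous, and on each interval

$$\dot D=(1-\delta^2)k^2y^2-(y+\dot y)^2. \tag{A.7}$$

Put

$$\zeta=\sqrt D,\qquad \psi=\frac{y+\dot y}{\zeta},\qquad j=\frac{(1-\delta)ky}{\zeta}.$$

By (A.7), the pair $(y,\zeta)$ solves (13). It starts at $(0,\sqrt{\delta+7/3})$ and ends at $\mu$ times this vector. The pulse has duration $H+7/3$, and

$$\int k^2=\frac{(4+2\delta)H+3}{1-\delta^2}.$$

Let $E=\int k^2y^2/D$. The second interval alone gives $E\ge4H/\delta$. Dividing (A.7) by $D$ and integrating gives $\int\psi^2=(1-\delta^2)E-2H$, whereas $\int j^2=(1-\delta)^2E$. Hence

$$\int(j^2-\psi^2)=2H-2\delta(1-\delta)E\le-2H<0. \tag{A.8}$$

*Step 2: a full period.* Place $N$ pulses one after another. The $i$-th has $H=H_i$ and uses only the $i$-th components of $j$ and $\psi$, the other components being zero. By (A.6), the total duration is less than $L$. For small $\delta$, the total of $\int k^2$ is also less than $L$. On the rest of the period, put $j=\psi=0$ and let $k$ be the constant that makes $\int_0^Lk^2=L$.

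During the $i$-th pulse, the components of $\zeta$ other than $\zeta_i$ are constant and do not affect $y$. Thus the vector with $y=0$ and $\zeta$ equal to the $i$-th unit vector is an eigenvector of the monodromy matrix of (13), with multiplier $e^{H_i}$. The one remaining exponent is negative, since the trace in (13) is negative. System (11) is diagonal, and it is exponentially stable by (A.8).

*Step 3: smoothing.* Approximate the piecewise continuous functions $k,j,\psi$ in $L^2$ by smooth periodic ones, rescaling $k$ so that $\int_0^Lk^2=L$. The coefficients of (11) and (13) then converge in $L^1$, so their monodromy matrices converge. Corollary 2 completes the proof. ∎

### A.6. Proof of Theorem 5

*(a)* Adding $\gamma\Omega$ to $\Omega A$ replaces $F$ by $F+\gamma I$ in (5) and leaves $c$ unchanged. Appendix A.2 applies to (5) with an arbitrary $F$. Hence all exponents of $F+\gamma I-GG^{\mathsf T}P$ are less than $\omega/4$, which gives $\lambda_1<\omega/4-\gamma$.

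Now let $(F,G)$ be controllable. We use the periodic Hautus test [2]: if a periodic pair $(\mathsf A,\mathsf B)$ is not stabilizable, its adjoint equation has a nonzero complex Floquet solution annihilated by $\mathsf B^{\mathsf T}$ at all times. Here such a solution $(\phi_0,\phi)$ satisfies

$$\dot\phi_0=0,\qquad \dot\phi=-(F+\gamma I)^{\mathsf T}\phi-c\phi_0,\qquad G^{\mathsf T}\phi\equiv0 .$$

If $\phi_0=0$, then $e^{\gamma t}\phi$ is a nonzero adjoint solution for $F$ annihilated by $G^{\mathsf T}$, contrary to controllability. We may therefore take $\phi_0=1$. The multiplier is then $1$, so $\phi$ is periodic.

Outside a locally finite set of $\gamma\in\mathbb C$, the equation for $\phi$ has a unique periodic solution $\phi_\gamma$, and this solution is meromorphic in $\gamma$. Let $\Psi$ be the transition matrix of $F$. For sufficiently negative $\operatorname{Re}\gamma$,

$$G^{\mathsf T}(t)\phi_\gamma(t)=\int_0^\infty e^{\gamma\vartheta}\,G^{\mathsf T}(t)\Psi^{\mathsf T}(t+\vartheta,t)\,c(t+\vartheta)\,d\vartheta .$$

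Choose $t'$ with $c(t')\ne0$. By controllability and periodicity, $G^{\mathsf T}(t)\Psi^{\mathsf T}(t',t)c(t')\ne0$ for some $t<t'$. For this $t$, uniqueness of the Laplace transform shows that the meromorphic function $\gamma\mapsto G^{\mathsf T}(t)\phi_\gamma(t)$ is not identically zero. Its zeros form a locally finite set, which proves the claim.

*(b)* Choose a motion of constant turning rate $\omega$ with $T$ so large that $\gamma<\omega/4-3/(4T)$. Theorem 4 gives a pair $(F,G)$, with $F$ exponentially stable, for which the unshifted design has $\lambda_1>\gamma$. Realize $(F-\gamma I,G)$ by Lemma 1(iii). Its shifted Riccati equation is the unshifted equation for $(F,G)$. Its largest closed-loop exponent is therefore $\lambda_1-\gamma>0$.

*(c)* Apply Lemma 2 with $N=1$, a large constant $\beta$, and

$$k=\sqrt{b+2\gamma\beta},\qquad \psi=a+b/\beta .$$

Let $j>0$ be a fixed constant with $j^2<\langle ba^2\rangle$. For large $\beta$ we have $\langle j^2-b\psi^2\rangle<0$, so (11) is exponentially stable.

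The off-diagonal coefficients of (12) are $\psi^2\ge0$ and $kj>0$. Its trace is bounded below by a constant $-C_0$ that does not depend on $\beta\ge1$. A solution with $y(0),\zeta(0)>0$ therefore remains positive, and

$$\frac d{dt}\ln(y\zeta)\ge-C_0+\psi^2\frac\zeta y+kj\frac y\zeta\ge-C_0+2|\psi|\sqrt{kj}.$$

Thus the largest exponent of (12) is at least

$$-\tfrac12C_0+\sqrt j\,(2\gamma\beta)^{1/4}\langle|\psi|\rangle .$$

Since $\langle|\psi|\rangle\to\langle|a|\rangle>0$, this tends to infinity with $\beta$. Lemma 2 completes the proof. ∎
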